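# Exact and Stable Kolmogorov-Smirnov Distance over Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the affine-invariant Kolmogorov-Smirnov distance in $\mathbb R^d$, which compares two distributions on all halfspaces. On $n$ points the known exact algorithms take $O(n^d)$ time, while an approximation within the sampling error $1/\sqrt n$ takes about $n^{d/2}$. We show that on sampled data this gap disappears. For i.i.d. samples from *any* two distributions, the exact distance can be computed in $n^{d/2+o(1)}$ expected time, and a smaller exponent would improve the worst-case bound. When the two distributions are equal, $n^{1+o(1)}$ time suffices in every fixed dimension. The first algorithm also finds a linear classifier with exactly the fewest training errors. Both rest on a stability theorem for arbitrary set systems: a range whose count is within $\Delta$ of the maximum typically differs from the maximizer on only about $\Delta^2$ points.

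## 1 Introduction

This paper asks whether computing a Kolmogorov-Smirnov (KS) distance exactly is harder than approximating it, when the data are samples.

Jacobs, Namjoo, and Phillips [12] proposed measuring a statistical distance by its *computational-statistical runtime*. One draws about $1/\varepsilon^2$ samples, sketches them, and solves the sketch within error $\varepsilon$. For the KS distance over dominating rectangles, $\mathsf{dKS}$, this is much faster than the known exact methods.

The speed comes from giving up the statistic itself, and the range that attains it, and this can matter. In the standard smooth setting the best empirical halfspace converges at rate $n^{-1/3}$ [13]. An error of $n^{-1/2}$ in the objective only locates it within $n^{-1/4}$.

We show that for halfspaces nothing needs to be given up. The sampling noise that limits the useful precision also separates the best range from its competitors, and an algorithm can exploit this. We assume no density, margin, or general position.

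### 1.1 The Halfspace Kolmogorov-Smirnov Distance

For distributions $\mu,\nu$ on $\mathbb R^d$ let
$$\mathsf{hKS}(\mu,\nu)=\sup_{R\text{ a halfspace}}|\mu(R)-\nu(R)|.$$
For multisets $P,Q$ of $n$ points each, we apply this to their empirical distributions. Halfspaces are closed under complement, so
$$\mathsf{hKS}(P,Q)=\frac1n\max_R\big(|P\cap R|-|Q\cap R|\big).$$

This distance is classical [3], and is the degree-zero Radon-KS distance [23]. It shares the properties that [12] advocates for $\mathsf{dKS}$. It equals KS when $d=1$, it is an integral probability metric and a full metric, and its sample complexity is $O(d/\varepsilon^2)$. It is invariant under changes of units, and indeed under all invertible affine maps.

### 1.2 Properties of $\mathsf{hKS}$

Throughout, $d\ge2$ is constant and we work on the real RAM. Our algorithms err with probability at most $n^{-c}$, for any chosen constant $c$. We prove the following.

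- **The maximizing range is stable.** Keep each point of an arbitrary set system with probability $1/2$. With probability $0.99$, all ranges within $\Delta$ of the maximum count are within $(\Delta+1)^2$ points of the maximizer, up to logarithmic factors (Theorem 2).
- **Exactness is almost free.** For all $\mu,\nu$ and samples $P\sim\mu$, $Q\sim\nu$, we find $\mathsf{hKS}(P,Q)$ and a maximizing halfspace in $n^{d/2+o(1)}$ expected time (Theorem 6). In the plane this is almost linear.
- **The null hypothesis is easy in every dimension.** If $\mu=\nu$, expected time $n^{1+o(1)}$ suffices (Theorem 8).
- **The exponent $d/2$ is tight**, unless the worst-case exponent $d$ can be lowered (Theorem 9).

| Source | Input | Answer | Runtime |
|---|---|---|---|
| [8, 9] | arbitrary | exact | $O(n^d)$ |
| [16] | arbitrary | within $1/\sqrt n$ | $O(n^{d/2}\log^4n)$ |
| this paper | samples, any $\mu,\nu$ | exact | $n^{d/2+o(1)}$ |
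| this paper | samples, any $\mu=\nu$ | exact | $n^{1+o(1)}$ |

## 2 Historical Context

### 2.1 Algorithms for Halfspaces

The $O(n^d)$ bound comes from traversing a hyperplane arrangement [8, 9]. It is still listed as the best exact bound in [19], and we know of no polynomial improvement. Faster methods exist when the best halfspace misclassifies few points [5], but on noisy data it misclassifies a constant fraction.

Matheny and Phillips [16] achieve additive error $\varepsilon$ in $O(n+\varepsilon^{-d}\log^4(1/\varepsilon))$ time. We borrow their idea of subsampling the conflict lists in a hierarchy of random cuttings [6]. We also use the counting method of Clarkson and Shor [7].

### 2.2 Stability and Anti-Concentration

The isolation lemma [18] says that random weights separate the best solution from the second best. Beier and Vöcking [2] use such gaps to obtain exact algorithms. These results need weights with polynomially many likely values, whereas sampling perturbs each weight by about one unit.

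Caponnetto and Rakhlin [4] show that, over a Donsker class, the set of $o(n^{-1/2})$-minimizers of the empirical risk has vanishing diameter. We need a nearly sharp rate, down to single points. For a one-dimensional random walk or Brownian motion, the scarcity of near-maxima is known to speed up the search for the maximum [11, 21].

Our main tool is a Littlewood-Offord inequality for polytopes. Additive inequalities of this type are due to Nazarov [20] and to O'Donnell, Servedio, and Tan [22]. Ours is for monotone polytopes and is *relative* to their probability, which lets us sum it over all ranges. Its proof uses the level-one inequality [27], and charges pivotal coordinates to entropy in the spirit of [24].

## 3 Stability of the Maximizing Range

Let $\xi$ be uniform on $\{0,1\}^N$. For a vector $x$ write $x(D)=\sum_{i\in D}x_i$. An event is *decreasing* if changing a $1$ to a $0$ preserves it.

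**Lemma 1.** *There is an absolute constant $c_0$ with the following property. Let $D_1,\dots,D_m\subseteq[N]$ each have at least $S\ge1$ elements, let $b_1,\dots,b_m,t$ be integers, and let $Y=\max_j(b_j+\xi(D_j))$. Let $G\subseteq\{Y\le t\}$ be decreasing with $\Pr[G]\ge\beta>0$, and set $\lambda=\ln(emN/\beta)$. Then*
$$\Pr[Y=t\mid G]\le c_0\lambda^{3/2}/\sqrt S .$$

*Proof.* We take $c_0$ large, and may assume $\sqrt S\ge c_0\lambda^{3/2}$. Set $\sigma_i=1-2\xi_i$, $\tau=1/(4\lambda)$, and $a=\sqrt{\tau S}\ge c_0\lambda/2$. Let $T$ contain each index independently with probability $\tau$. When $Y=t$, let $D$ be the first set $D_j$ attaining the maximum. Call $(\sigma,T)$ *good* if $G$ holds, $Y=t$, and $\sigma(D\cap T)\ge a$.

*Step 1: good pairs are common.* By Hoeffding's inequality, all $j$ satisfy $\sigma(D_j)\ge-2\sqrt{\lambda|D_j|}$, except with probability at most $me^{-2\lambda}\le\beta/N$. Fix such a $\sigma$ in $G\cap\{Y=t\}$.

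Over the choice of $T$, the sum $\sigma(D\cap T)$ has independent bounded terms. Its mean is at least $-\sqrt{\tau|D|}$ and its variance is at least $\frac34\tau|D|$. So the value $\sqrt{\tau|D|}\ge a$ is at most three standard deviations above the mean. By the Berry-Esseen theorem it is reached with probability at least $10^{-3}$. Hence
$$\Pr[G,\,Y=t]\le 10^3\Pr[\text{good}]+\beta/N. \tag{1}$$

*Step 2: good pairs cost entropy.* Fix $T$ and the coordinates outside $T$. This leaves a subcube $B$, and we suppose $p=\Pr[G\mid B]>0$. For $i\in T$ let $v_i=\mathsf E[\sigma_i\mid G,B]$. By Jensen's inequality,
$$p\,e^{\|v\|^2}\le \mathsf E[e^{\langle v,\sigma\rangle}\mid B]\le e^{\|v\|^2/2},$$
so $\|v\|^2\le2\ln(1/p)$.

Call $i$ *pivotal* at a point of $G$ if flipping coordinate $i$ leaves $G$. By monotonicity this requires $\sigma_i=1$. The other points of $G\cap B$ cancel in pairs, so $v_i=\Pr[i\text{ pivotal}\mid G,B]\in[0,1]$. Therefore
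$$\|v\|^2=\mathsf E\Big[\sum_{i\in T\text{ pivotal}}v_i\ \Big|\ G,B\Big]. \tag{2}$$

Let $\sigma\in B$ be good. Its set $D$ attains the value $t$, so every $\sigma'\in G\cap B$ has $\sigma'(D\cap T)\ge\sigma(D\cap T)\ge a$. Averaging gives $v(D\cap T)\ge a$. Also, every $i\in D\cap T$ with $\sigma_i=1$ is pivotal at $\sigma$.

Call $\sigma\in B$ *skewed* if some $j$ has $v(D_j\cap T)\ge a$ but $\sum_{i\in D_j\cap T,\ \sigma_i=1}v_i<a/4$. A Chernoff bound gives $\Pr[\text{skewed}\mid B]\le me^{-a/16}\le\beta/N$. At a good point that is not skewed, the sum in (2) is at least $a/4$. Thus
$$\Pr[\text{good}\mid B]\le\frac8a\,p\ln(1/p)+\frac\beta N .$$

Now average over $T$ and $B$. Since $p\ln(1/p)$ is concave, $\Pr[\text{good}]\le(8\lambda/a)\Pr[G]+\beta/N$. The lemma follows from (1), as $8\lambda/a=16\lambda^{3/2}/\sqrt S$ and $\beta/N\le\Pr[G]/S$. ∎

Now consider $m$ *candidates*, each a set $A\subseteq[N]$ with an integer offset $b_A$. The *score* of a candidate is $f(A)=b_A+\xi(A)$. It is *$\Delta$-optimal* if $f(A)\ge\max f-\Delta$.

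Monotonicity enters as follows. Fix a candidate $A_0$, and let $\tilde\xi$ be $\xi$ with the coordinates in $A_0$ complemented. Then for every $A$,
$$f(A)-f(A_0)=\text{an integer constant}+\tilde\xi(A\triangle A_0). \tag{3}$$
So as seen from $A_0$, every coin pushes all competitors in the same direction.

**Theorem 2.** *Let $\Delta\ge0$ be an integer.*

*(a) Let $\hat A$ be the first candidate of maximum score. The probability that some $\Delta$-optimal $A$ has $|A\triangle\hat A|\ge S$ is $O\big((\Delta+1)\ln^{3/2}(emN)/\sqrt S\big)$.*

*(b) Let $\mathcal C$ be a nonempty family of candidates whose sets agree outside $U\subseteq[N]$. Let $0<\beta\le1$ and $S=4c_0^2(\Delta+1)^2\ln^3(emN/\beta)$. Call $A$ close if it differs from these sets in fewer than $S$ elements outside $U$. Then*
$$\Pr[\mathcal C\text{ has a $\Delta$-optimal member}]\le2\Pr[\text{every maximizer is close}]+2\beta .$$

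*Proof.* (a) We may assume $1\le S\le N$. Fix $A_0$, and let $Y$ be the maximum of (3) over all $A$ with $|A\triangle A_0|\ge S$, if there are any. The event $\{\hat A=A_0,\ Y\le t\}$ is decreasing in $\tilde\xi$. Lemma 1 with $\beta=1/(mN)$ gives
$$\Pr[\hat A=A_0,\ Y=t]\le c_0\lambda^{3/2}S^{-1/2}\Pr[\hat A=A_0]+\beta .$$
Sum over $A_0$ and over $-\Delta\le t\le0$.

(b) We may assume some candidate is not close. Condition on the coins in $U$. Then one member $A_0$ is best in $\mathcal C$ whatever the other coins are. Let $Y$ be the maximum of (3) over the candidates that are not close, and let $F(t)=\Pr[Y\le t]$. It suffices to show $F(\Delta)\le2F(-1)+2\beta$.

Suppose $F(\Delta)\ge2\beta$. Whenever $F(t)\ge\beta$, Lemma 1 gives $F(t-1)\ge\big(1-\frac1{2(\Delta+1)}\big)F(t)$. Applying this for $t=\Delta,\dots,0$ keeps $F$ at least $F(\Delta)/2\ge\beta$ throughout. Hence $F(-1)\ge F(\Delta)/2$. ∎

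The radius $\Delta^2$ cannot be improved, since two candidates at that distance can be within $\Delta$ of each other with constant probability. No geometry was used, so the theorem applies equally to the ranges of $\mathsf{dKS}$.

## 4 Computing the Halfspace Kolmogorov-Smirnov Distance

We work in the dual. A *constraint* is a set $\{w\in\mathbb R^d: a(w)>0\}$ or $\{w: a(w)\ge0\}$, with $a$ affine. Given constraints $h_1,\dots,h_n$, the *score* of $w$ is the number of them that contain $w$. The problem Max-Score asks for a point of maximum score, OPT, in a given closed $d$-simplex $\Sigma$.

An instance is *sampled* if the $h_i$ are independent, with one law $\mu_0$ for even $i$ and one law $\mu_1$ for odd $i$. These laws are arbitrary and unknown.

To reduce $\mathsf{hKS}$ to Max-Score, let $R_u=\{x:\langle u,(x,1)\rangle>0\}$ for $u\in\mathbb R^{d+1}\setminus\{0\}$. By scaling, $u$ ranges over the $2^{d+1}$ facets of the cross-polytope, each a $d$-simplex. A point $p\in P$ gives the constraint $p\in R_u$, and $q\in Q$ gives $q\notin R_u$. The score of $u$ is then $|Q|+|P\cap R_u|-|Q\cap R_u|$, and interleaving $P$ and $Q$ gives a sampled instance.

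In Sections 4.1–4.4, $n$ is the number of constraints, and we assume it is large.

### 4.1 A Hierarchy of Cells

A *cell* is a relatively open simplex of any dimension. A constraint *crosses* a cell if it contains some but not all of it. It *separates* two points if it contains exactly one of them.

Let $\pi=(\mu_0+\mu_1)/2$, and let $\rho(w,w')$ be the $\pi$-measure of the constraints separating $w$ and $w'$. Let $\mathcal W$ consist of the sets of constraints of four types: those that cross $C$, that cross $C$ and contain $C'$, that separate $w$ from $w'$, and that contain $w$ but not $w'$. Membership depends only on the type of inequality and the signs of $a$ at $O(d)$ points. So $\mathcal W$ has constant VC-dimension.

For such a family, the relative sampling bound [14] says the following. With probability $1-n^{-c'}$, for any constant $c'$, an i.i.d. sample of size at most $n$ has every count within $O(\sqrt{x\log n}+\log n)$ of its expectation $x$.

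Apply this to the even and the odd indices of every interval $J\subseteq[n]$, and let $N_J(W)=|\{i\in J:h_i\in W\}|$. For a suitable integer $\ell=O(\log n)$, with probability at least $1-n^{-c-d-1}$ all $J$ and all $W\in\mathcal W$ satisfy
$$\big|N_J(W)-|J|\pi(W)\big|\le\sqrt{\ell|J|\pi(W)}+\ell . \tag{4}$$
Call this event $\mathcal E$. It implies
$$N_J(W)\le\tfrac32\big(|J|\pi(W)+\ell\big)\qquad\text{and}\qquad |J|\pi(W)\le2N_J(W)+3\ell . \tag{5}$$

To *subdivide* a cell $C$ by a set $H$ of constraints, cut its closure $\bar C$ by the boundaries of the $m$ constraints in $H$ that cross $C$. Take the barycentric subdivision of the resulting complex. As the center of a face $F$, use the centroid of $\dim F+1$ affinely independent vertices of $F$. The relatively open simplices inside $C$ partition it into $O((m+1)^d)$ cells, none crossed by $H$. They can be computed in time polynomial in $m$.

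Set $r=2^{\lceil\sqrt{\log_2n}\rceil}$, and let $K$ be the largest integer with $r^K\le n/2$. We define a tree of cells.

- Level $0$ consists of the relatively open faces of $\Sigma$.
- For $1\le k\le K$, level $k$ subdivides each cell of level $k-1$ by $h_1,\dots,h_{r^k}$.
- Level $K+1$ subdivides each cell of level $K$ by all the constraints.

The algorithm builds only a small part of this tree. We write $x\lesssim y$ for $x\le r^{O(1)}\ell^{O(K)}y$, and note that this factor is $n^{o(1)}$.

On $\mathcal E$, by (5), every cell $C$ of level $k\le K$ satisfies
$$\pi(\text{crosses }C)\le 3\ell/r^k,\qquad N_{[m]}(\text{crosses }C)\le6\ell m/r^k\quad\text{for } r^k\le m\le n. \tag{6}$$
So each subdivision involves at most $12\ell r$ crossing constraints, and levels $0,\dots,K$ have at most $n^{d+1}$ cells in total.

Far fewer cells lie near any one point $w$. For a constraint $h$, let $h^w$ be the closure of whichever of $h$ and its complement contains $w$. The next lemma is a Clarkson-Shor bound that allows degeneracies. It is proved in Appendix A.

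**Lemma 3.** *Let $H'$ contain each constraint of $H$ independently with probability $1/(t+2)$. Let $\phi$ be the number of facets of $\bar C\cap\bigcap_{h\in H'}h^w$. In the subdivision of $C$ by $H$, the number of cells separated from $w$ by at most $t$ constraints of $H$ is $O\big((t+1)^d\,\mathsf E[(\phi+1)^{d/2}]\big)$.*

Say a cell is *$\varepsilon$-near* $w$ if it contains a point $w'$ with $\rho(w,w')\le\varepsilon$.

**Lemma 4.** *On $\mathcal E$, for all $w$, $\varepsilon$, and $j\le K$, the number of level-$j$ cells $\varepsilon$-near $w$ is $\lesssim\big(r^j(1+\varepsilon r^j)\big)^{d/2}$.*

*Proof.* Ancestors of near cells are near. Consider the step from level $i-1$ to level $i$.

If $\varepsilon r^i\le1$, then by (5) at most $3\ell$ of the first $r^i$ constraints separate $w$ from a near child. Since $\phi=O(\ell r)$, Lemma 3 allows each parent $r^{d/2}\ell^{O(1)}$ near children.

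Otherwise we count all $r^d\ell^{O(1)}$ children. The number $q$ of such steps satisfies $r^{q-1}\le1+\varepsilon r^j$. Multiplying over the steps gives the bound. ∎

### 4.2 Few Cells Are Nearly Optimal

Let $Z_j(\Delta)$ be the number of level-$j$ cells that contain a point of score at least $\mathrm{OPT}-\Delta$. For each level-$1$ cell $D$, fix a point $\hat w_D$ of maximum score in $D$. Let $V_j(\varepsilon)$ be the number of level-$j$ cells that are $\varepsilon$-near $\hat w_D$, where $D$ is their own level-$1$ ancestor.

**Lemma 5.** *For $1\le j\le K$ and $\Delta\ge1$ there is an $\varepsilon=O(\Delta^2\ell^3/n+\ell/r^j)$ with*
$$\mathsf E[Z_j(\Delta)\mathbf 1_{\mathcal E}]\le2\,\mathsf E[V_j(\varepsilon)\mathbf 1_{\mathcal E}]+O(1).$$

*Proof.* Let $J=\{i:i>n/2\}$. Condition on the constraints outside $J$, and assume they satisfy (4), since otherwise $\mathcal E$ fails. This fixes levels $0,\dots,K$, which have at most $n^{d+1}$ cells.

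We first extract fair coins from the rest of the sample. Fix a level-$1$ cell $D$. Its crossing measure under $\pi$ is at most $3\ell/r\le1/4$, so under each $\mu_e$ it is at most $1/2$. We can therefore write $\mu_e=\frac12\mu_e'+\frac12\mu_e''$, where $\mu''_e$ is $\mu_e$ conditioned on not crossing $D$.

For $i\in J$ of parity $e$, draw $h_i'\sim\mu'_e$ and $h_i''\sim\mu''_e$. Let $h_i=h_i'$ if a fair coin $\xi_i$ is $1$, and $h_i=h''_i$ otherwise. Condition on all the $h_i'$ and $h_i''$. Up to a term that is the same throughout $D$, the score of $w\in D$ is
$$b_w+\xi(A_w),\qquad A_w=\{i\in J:w\in h_i'\},$$
where $b_w$ counts the constraints outside $J$ that contain $w$. There are $O(n^d)$ distinct candidates $(A_w,b_w)$.

The candidates from a level-$j$ cell $C\subseteq D$ agree outside $U=\{i\in J:h_i'\text{ crosses }C\}$. Apply Theorem 2(b) with $\beta=n^{-d-1}$, so that $S=O(\Delta^2\ell^3)$. For $i\in J$, any $h_i$ that separates two points of $D$ equals $h'_i$. Hence
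$$\Pr[C\text{ is counted by }Z_j(\Delta)]\le2\Pr[G_C]+2\beta .$$
Here $G_C$ is the event that fewer than $S$ of the $h_i$ with $i\in J$ separate $\hat w_D$ from $C$ without crossing $C$.

On $G_C\cap\mathcal E$, by (6), at most $S+6\ell n/r^j$ constraints indexed by $J$ separate $\hat w_D$ from a point of $C$. By (5), $C$ is then $\varepsilon$-near $\hat w_D$. Sum over $C$ and remove the conditioning. The terms $2\beta$ and the complement of $\mathcal E$ contribute $O(1)$ in total. ∎

### 4.3 Exact Computation

We descend the tree and discard cells that cannot contain the optimum. Counting exactly in each cell would be too slow, so we estimate from prefixes of the sample.

Let $C=C_k$ have ancestors $C_0\supseteq\dots\supseteq C_k$, and let $I(C)$ be the number of constraints containing $C$. Let $W_j$ be the set of constraints that cross $C_j$ and contain $C_{j+1}$. Then $I(C)=I(C_0)+\sum_{j<k}N_{[n]}(W_j)$. At stage $k$ we use
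$$m_j=\min\{n,r^{2k-j}\},\qquad \hat v(C)=I(C_0)+\sum_{j<k}\frac n{m_j}N_{[m_j]}(W_j),\qquad \Delta_k=\frac{6(K+1)\ell n}{r^k}.$$

> **Algorithm 1** Exact-Score$(h_1,\dots,h_n)$
>
> 1. Mark each level-$0$ cell $C_0$ live and compute $I(C_0)$.
> 2. For $k=1,\dots,K+1$:
>    - Visit the live cells of level $k-1$ and their ancestors, top down. Give each visited level-$j$ cell the list of those $h_1,\dots,h_{m_j}$ that cross it, by filtering its parent's list.
>    - Build the children $C$ of the live level-$(k-1)$ cells, and compute $\hat v(C)$ from the lists.
>    - Mark $C$ live if $\hat v(C)$ is within $2\Delta_k$ of the largest of these estimates.
> 3. Return a point of the level-$(K+1)$ cell with the largest estimate.

If this runs for $n^{d+1}$ steps, we stop and evaluate one point in every face of the arrangement, in $O(n^{d+1})$ time. The complement of $\mathcal E$ then adds only $O(1)$ to the expected time, so assume $\mathcal E$.

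**Correctness.** Let $j<k\le K$. If $m_j=n$, the $j$th term of $\hat v(C)$ is exact. Otherwise, for both $m=m_j$ and $m=n$, (4) and (6) give
$$\Big|\frac nmN_{[m]}(W_j)-n\pi(W_j)\Big|\le n\sqrt{\frac{3\ell^2}{mr^j}}+\frac{n\ell}m\le\frac{3\ell n}{r^k}.$$
So each term errs by at most $6\ell n/r^k$. At most $6\ell n/r^k$ constraints cross $C$. Hence $\hat v(C)$ is within $\Delta_k$ of the score of every point of $C$.

By induction, a cell containing an optimum stays live. Also, all points of a live level-$k$ cell have score at least $\mathrm{OPT}-4\Delta_k$. At stage $K+1$ every $m_j$ equals $n$ and no child is crossed, so the estimates are exact scores.

**Runtime.** At stage $k$, at most $Z_j(4\Delta_{k-1})$ cells of level $j$ are visited. Since $\Delta_{k-1}\lesssim n/r^k$, Lemmas 4 and 5 bound their expected number by
$$\lesssim\Big(r^j\Big(1+\frac{n}{r^{2k-j}}\Big)\Big)^{d/2}\lesssim\Big(\frac{nr^j}{m_j}\Big)^{d/2}.$$
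For $j=0$ this bound is trivial. By (6), testing the list of one such cell against all of its children takes time $\lesssim m_j/r^j$. The product is
$$n^{d/2}(r^j/m_j)^{d/2-1}\le n^{d/2},$$
because $m_j\ge r^j$ and $d\ge2$. Summing over the $O(K^2)$ pairs $(j,k)$ gives our main result.

**Theorem 6.** *On every sampled instance, Algorithm 1 solves Max-Score in $\mathbb R^d$ with probability at least $1-n^{-c}$, in $n^{d/2+o(1)}$ expected time. In particular, for any distributions $\mu,\nu$ on $\mathbb R^d$ and independent i.i.d. samples $P\sim\mu$, $Q\sim\nu$ of size $n$, the exact value $\mathsf{hKS}(P,Q)$ and a halfspace attaining it can be found within these bounds.*

### 4.4 Almost-Linear Time under the Null Hypothesis

Suppose $\mu=\nu$. Then $n$ is even, and there are i.i.d. constraints $g_i$ such that $h_i$ is $g_i$ for even $i$ and its complement for odd $i$. The score of $w$ is $n/2+\sum_i\chi_i\mathbf 1[w\in g_i]$, where $\chi_i=(-1)^i$. Two things now improve.

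First, scores vary less. The constraints containing $w$ but not $w'$ have the same $\pi$-measure as those containing $w'$ but not $w$. By (4) and (6), the score varies by at most $\Delta_k'=6\ell\sqrt{n/r^k}$ on a cell of level $k\le K$.

We modify Algorithm 1 accordingly. It uses $\Delta'_k$ in place of $\Delta_k$, and takes $\hat v(C)$ to be the exact score of one point of $C$. It remains correct on $\mathcal E$, and by direct scans it spends time $\lesssim n$ per live cell.

Second, an optimum is unlikely to be surrounded by many facets. Call $H'\subseteq\{h_1,\dots,h_m\}$ a *net* if it separates any two points that are separated by at least $\ell^3$ of $h_1,\dots,h_m$.

**Lemma 7.** *On $\mathcal E$, outside an event of probability $n^{-\omega(1)}$, the following holds. For every level-$1$ cell $D$, every $m$, and every net $H'$, the polytope $X=\bar D\cap\bigcap_{h\in H'}h^w$ with $w=\hat w_D$ has $\ell^{O(1)}$ facets.*

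*Proof.* Let $q=\ell^2$. Call $w\in D$ *rich* if there are points $w_1,\dots,w_q\in D$ and $s\ge1$ as follows. Each set $B_a=\{i:g_i\text{ separates }w,w_a\}$ has at least $q^{d+4}s$ elements, and any $d+2$ of these sets share at most $s$ elements.

*Rich points are not optimal.* Condition on the multiset of the $g_i$. Their signs form a uniformly random balanced assignment. We may treat the signs as independent, at the cost of a factor $n+1$ in probability. By our choice of centers there are $n^{O(1)}$ possible cells $D$, and there are $O(n^d)$ membership patterns for $w$.

Fix $D$, a rich $w$, and witnesses $w_a$. Moving from $w$ to $w_a$ changes the score by $\sigma(B_a)$, where the $\sigma_i=\pm\chi_i$ are independent signs that do not depend on $a$.

Let $B_0$ be the set of indices lying in at least $d+2$ of the $B_a$. Then $|B_0|\le q^{d+2}s\le|B_a|/q^2$. By Hoeffding's inequality, $\sigma(B_a\cap B_0)\ge-\frac12\sqrt{|B_a|}$ for all $a$, except with probability $qe^{-q^2/8}$. If this holds and $w$ is optimal in $D$, then
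$$\sigma(B_a\setminus B_0)\le\tfrac12\sqrt{|B_a|}\quad\text{for all }a .$$
Each of these $q$ events has probability at most $3/4$, by the central limit theorem. Each sign affects at most $d+1$ of them.

Finner's inequality [10] states that if each independent variable affects at most $k$ of the events $E_a$, then $\Pr[\bigcap_aE_a]\le\prod_a\Pr[E_a]^{1/k}$. Here this gives $(3/4)^{q/(d+1)}=n^{-\omega(1)}$. By a union bound, no $\hat w_D$ is rich, except with probability $n^{-\omega(1)}$.

*Many facets make a point rich.* Let $M=45\ell^3q^{d+4}$, and suppose $X$ has more than $(qM)^{d+2}$ facets. Work in the affine hull of $X$. Call a facet *inner* if it is not induced by a facet of $\bar D$; all but at most $d+1$ are inner.

We construct $w_1,\dots,w_q\in D$ so that each strictly violates $M$ inner facets and strictly satisfies the others, and no facet is violated twice. Given the earlier points, let $X'$ be the part of $\bar D$ in this hull that satisfies the at most $qM$ facets already used. It has $O((qM)^d)$ vertices.

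Each unused inner facet is irredundant, so it is violated at a vertex of $X'$. Some vertex therefore violates at least $M$ of them. Walk along a generic segment from the interior of $X$ to an interior point of $X'$ near this vertex. Stop just after crossing $M$ facet hyperplanes. This gives the next point.

At least $M$ of the first $m$ constraints separate $w_a$ from $w$. By (5), $|B_a|\ge Mn/(5m)$.

Now take any $d+2$ of the $w_a$. Radon's theorem splits them into two parts whose convex hulls share a point $x$. Each inner facet is strictly satisfied by all points of one part, so $x$ is in the relative interior of $X$. Thus no constraint of $H'$ separates $x$ from $w$.

By the net property and (5), at most $s=9\ell^3n/m$ of all the constraints separate $x$ from $w$. By convexity, a constraint that separates $w$ from all $d+2$ points also separates it from $x$. Since $Mn/(5m)=q^{d+4}s$, the point $w$ is rich. ∎

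We can now count the live cells of a level $k\le K$. There are at most $Z_k(4\Delta_k')$ of them, and Lemma 5 applies with $\varepsilon=\ell^{O(1)}/r^k$. So $\varepsilon r^i\le1$ for all $i<k$.

Repeat the proof of Lemma 4 inside each $D$, with $w=\hat w_D$. At step $i$, the sample $H'$ of Lemma 3 is drawn from the first $r^i$ constraints at rate $1/(3\ell+2)$. It is a net except with probability $O(n^{2d})e^{-\ell^3/(3\ell+2)}=n^{-\omega(1)}$. When it is a net, $X\cap\bar C$ has $\ell^{O(1)}$ facets by Lemma 7.

So each step $2\le i<k$ multiplies the number of near cells by only $\ell^{O(1)}$. The first and last steps multiply it by $(r\ell)^{O(1)}$. Hence $\mathsf E[V_k(\varepsilon)\mathbf 1_{\mathcal E}]\lesssim1$, and we obtain the following.

**Theorem 8.** *Let $P,Q$ be independent i.i.d. samples of size $n$ from the same arbitrary distribution on $\mathbb R^d$. The modified algorithm computes $\mathsf{hKS}(P,Q)$ exactly with probability at least $1-n^{-c}$, in $n^{1+o(1)}$ expected time.*

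### 4.5 Hardness of Improving Runtime

The hardness argument in [12] assumes the Max-Weight $k$-Clique hypothesis. That hypothesis has since been refuted, as has the 3SUM hypothesis [1]. We therefore compare our problem directly with its own worst case, adapting the replication argument of [12].

Let $P_0,Q_0$ be arbitrary sets of $m$ points. Draw samples $P,Q$ of size $n=O(m^2)$ uniformly from them. By the sample complexity bound [14], with probability $0.99$,
$$|\mathsf{hKS}(P,Q)-\mathsf{hKS}(P_0,Q_0)|<\frac1{2m}.$$
The second value is a multiple of $1/m$, so rounding recovers it.

**Theorem 9.** *Suppose that for all $\mu,\nu$, the exact $\mathsf{hKS}$ of samples of size $n$ can be computed with probability $0.9$ in $O(n^\alpha)$ expected time, where $\alpha\ge1$. Then on arbitrary $m$-point inputs it can be computed with probability $2/3$ in $O(m^{2\alpha})$ time.*

So for $d\ge3$, any exponent below $d/2$ in Theorem 6 would polynomially improve the worst-case bound $O(m^d)$. For $d=2$ our runtime is already almost linear in the input size.

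## 5 Application to Testing and Classification

The null distribution of $\mathsf{hKS}$ depends on $\mu$, so it is usually calibrated by resampling. The bootstrap two-sample test [25] draws both resamples from the pooled data, and has asymptotically correct level.

Given any data, these resamples are i.i.d. from one atomic distribution. Theorem 8 therefore applies to them, whether or not $\mu=\nu$. The test with $B$ replicates, with every statistic exact except with probability $(B+1)n^{-c}$, takes expected time
$$n^{d/2+o(1)}+B\,n^{1+o(1)},$$
compared with $O(Bn^d)$ before.

Several other problems are sampled instances of Max-Score.

**Corollary 10.** *Given i.i.d. samples of size $n$ from arbitrary distributions, the following can be computed exactly with probability at least $1-n^{-c}$.*

1. *A halfspace in $\mathbb R^d$ with the fewest training errors on labeled data, in $n^{d/2+o(1)}$ expected time. This is also the maximum score estimator [15].*
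2. *The two-sample KS distance over balls in $\mathbb R^d$, in $n^{(d+1)/2+o(1)}$ expected time.*
3. *The Tukey depth of a fixed point $z\in\mathbb R^d$, for $d\ge3$, in $n^{(d-1)/2+o(1)}$ expected time.*

*Proof.* For (1), each example gives the constraint that it is classified correctly.

For (2), lift $x$ to $(x,\|x\|^2)$, and keep the facets of the cross-polytope on which the coefficient of $\|x\|^2$ is nonpositive. Run the algorithm with $P$ and $Q$ in both orders.

For (3), use the constraints $\langle u,x_i-z\rangle<0$ on $u\in\mathbb R^d\setminus\{0\}$. The depth is $n-\mathrm{OPT}$. ∎

In each case the exponent is half that of the standard arrangement algorithm [9, 26].

## 6 Discussion on Future Directions

Stability alone does not halve the exponent for every range space. Take the ranges to be hyperplanes, and draw $O(m\log m)$ samples from $m$ given points. The multiplicities are nearly equal, so the heaviest hyperplane reveals whether $d+1$ of the points lie on one. For this family, sampled inputs are essentially as hard as that worst-case problem.

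What distinguishes halfspaces is the Upper Bound Theorem, which enters through Lemma 3. We do not obtain a speedup for $\mathsf{dKS}$ itself. It would be interesting to characterize the range spaces for which exact and approximate computation on samples cost the same.

Our bounds are asymptotic, and we have not implemented the algorithms. Reducing the $n^{o(1)}$ factors to polylogarithmic ones is a natural next step.

## A Counting Cells in Degenerate Arrangements

We use the Upper Bound Theorem in the following form: a polytope of dimension at most $d$ with $\phi$ facets has $O((\phi+1)^{d/2})$ chains of faces. This follows from the simplicial case by triangulating the boundary of the dual polytope without new vertices; see [17, Chapter 5].

*Proof of Lemma 3.* Work in the affine hull of $C$. Let $\mathcal G$ consist of the halfspaces defining $\bar C$, together with $h^w$ for each $h\in H$ that crosses $C$.

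A cell of the subdivision corresponds to a chain of faces, and lies in the relative interior of the largest. Extend the chain to $F_0\subset\dots\subset F_k$ with $\dim F_i=i$, keeping the largest face. Let $L_i$ be the affine hull of $F_i$.

Given $F_{i-1}$ and $L_i$, there are at most two choices for $F_i$. So each sequence $(L_0,\dots,L_k)$ arises from $O(1)$ cells, and it suffices to count sequences. Fix one, together with a cell that produces it and is separated from $w$ by at most $t$ constraints.

For $1\le i\le k$, let $\mathcal G_i$ be the nonempty set of halfspaces in $\mathcal G$ whose boundary contains $L_{i-1}$ but not $L_i$. Pick $\gamma_i\in\mathcal G_i$, choosing one that contains $F_i$ if possible. Also pick at most $d-k$ halfspaces of $\mathcal G$ whose boundaries intersect in $L_k$. These at most $d$ picks determine the sequence.

Declare a halfspace $\gamma\in\mathcal G$ a *conflict* if it misses the point $L_0$, or if $\gamma\in\mathcal G_i$ and $\gamma\cap L_i\ne\gamma_i\cap L_i$. The second case occurs only when $\gamma_i\supseteq F_i$. So in both cases $\gamma$ fails to contain $F_k$, and it comes from a constraint that separates our cell from $w$.

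Also declare a conflict each constraint that separates all of $C$ from $w$. There are at most $t$ conflicts in total, and none of them was picked.

With probability at least $(t+2)^{-d}/e$, the sample $H'$ includes every picked constraint and no conflict. Suppose it does, and let $X=\bar C\cap\bigcap_{h\in H'}h^w$. Choose a direction $u_j$ in $L_j$ pointing into the interior of $\gamma_j$.

For small $\eta>0$, the point $L_0+\sum_{j\le i}\eta^ju_j$ lies in $X$. Among the halfspaces of $\mathcal G$ that define $X$, it lies on exactly those boundaries that contain $L_i$, and these boundaries intersect in $L_i$. So $X$ has a chain of faces with affine hulls $L_0,\dots,L_k$.

Different sequences give different chains. Taking expectations, the number of sequences is $O\big((t+2)^d\,\mathsf E[(\phi+1)^{d/2}]\big)$. ∎
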